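\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\ELCR}{\mathsf{ELCR}}
\newcommand{\LHS}{\mathsf{LHS}}
\newcommand{\KK}{\mathbf{K}\times\mathbf{K}}
\newcommand{\lr}[1]{\langle #1\rangle}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Lwin}{\mathcal{L}_{\mathsf{win}}}
\newcommand{\LC}{\mathcal{L}_{\mathsf{C}}}
\newcommand{\That}{\mathsf{That}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\Col}{\mathsf{Col}}
\newcommand{\Til}{\mathsf{Til}}
\newcommand{\Op}{\mathsf{O}}
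\newcommand{\up}{{\uparrow}}
\newcommand{\ini}{\mathit{init}}
\newcommand{\vis}{\mathit{vis}}

\title{Knowing where and knowing that\\ in the game of Cops and Robbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Epistemic Logic of Cops and Robbers ($\ELCR$) of Li, Ghosh and Liu describes two players who move on a serial directed graph and see each other up to distance $k$. It is decidable, but a fixed finite set of constants bounds the size of its graphs. We remove this bound and determine which combinations of equality, the edge predicate, knowing where and knowing that remain decidable, both over all graphs and over finite graphs. For every $k$, satisfiability is already undecidable for formulas built from the single atom ``Cop knows where Robber is'' by Boolean connectives and movement operators, applied in any order. Without equality, the edge predicate and knowing where, the logic of knowing that is decidable exactly when $k\ge2$. In that case its complexity is non-elementary, and it is decidable and has the finite model property even with nested and common knowledge under perfect recall.
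\end{abstract}

\noindent\textbf{Keywords:} Cops and Robbers, Limited sight, Knowing value, Common knowledge, Products of modal logics, Undecidability, Finite model property

\section{Introduction}\label{sec:intro}

Pursuit on a graph becomes an epistemic matter once the players can lose sight of each other. Li, Ghosh and Liu \cite{LGL} introduced the logic $\ELCR$ for this situation. Cop $x$ (she) and Robber $y$ (he) move along the arrows of a directed graph. They see each other when their distance, measured without regard to the direction of the arrows, is at most $k$. Cop wins by coming to know Robber's position, which is written $K_xy$. Besides such formulas for \emph{knowing where}, the language has operators for \emph{knowing that}, movement operators $[x]$ and $[y]$, equality, a predicate $R$ for the arrows, and further predicates.

$\ELCR$ is decidable, unlike its perfect information predecessor, the logic $\LHS$ of Hide and Seek \cite{LGLT,ChenLi}. It comes with two restrictions. Every vertex is named by one of finitely many fixed constants, so the size of the graph is bounded in advance. Also, knowledge cannot be nested. The authors suggest that lifting the first restriction need not destroy decidability \cite[footnote at the end of Section~7]{LGL}, and they leave the second for later work.

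We ask how much of the language stays decidable without the size bound. With equality, undecidability is to be expected from $\LHS$. The natural remedy is to drop equality, which makes $\LHS$ decidable \cite{ChenLi}. The following example indicates why this is not enough for $\ELCR$.

\begin{example}\label{ex:merge}
In each graph below, Cop knows that Robber starts at $s$. She stands in a separate component and sees nothing.
\begin{center}
\begin{tikzpicture}[v/.style={circle,draw,inner sep=0pt,minimum size=6mm}]
\node[v](s) at (0,0){$s$};
\node[v](e) at (1.3,.55){$e$};
\node[v](f) at (1.3,-.55){$e'$};
\node[v](w) at (2.6,0){$w$};
\draw[->](s)--(e); \draw[->](s)--(f); \draw[->](e)--(w); \draw[->](f)--(w);
\draw[->](w) to[out=30,in=-30,looseness=5] (w);
\node[v](s2) at (5.5,0){$s$};
\node[v](e2) at (6.8,.55){$e$};
\node[v](f2) at (6.8,-.55){$e'$};
\node[v](w2) at (8.1,.55){$w$};
\node[v](w3) at (8.1,-.55){$w'$};
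\draw[->](s2)--(e2); \draw[->](s2)--(f2); \draw[->](e2)--(w2); \draw[->](f2)--(w3);
\draw[->](w2) to[out=30,in=-30,looseness=5] (w2);
\draw[->](w3) to[out=30,in=-30,looseness=5] (w3);
\end{tikzpicture}
\end{center}
After two of his moves, she knows where he is on the left but not on the right. Yet if $w$ and $w'$ have the same properties, she knows the same properties of his position in both cases. So knowing where can test whether two walks end at the same vertex, although the players never meet.
\end{example}

We turn this test into an undecidability proof for the fragment whose \emph{only} atom is $K_xy$, for every sight $k$ (Theorem~\ref{thm:undec}). The obstacle is that the atom does not say whether Cop knows by sight or by inference. We separate the two by reaching the same pair of positions through different orders of moves. It follows that the formulas which are valid in $\ELCR$ for all vocabularies are not recursively enumerable.

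For knowing that, the answer depends on the sight. Remove equality, $R$ and knowing where. The remaining logic is undecidable for $k\le1$. For $k\ge2$ it is decidable, though non-elementary (Theorems~\ref{thm:dec} and~\ref{thm:lower}), and the second restriction can be lifted too: decidability and the finite model property hold with nested and common knowledge. Table~\ref{tab:results} gives the whole classification. Throughout, as in $\ELCR$, graphs are directed and serial, both players have the same sight, and formulas may apply $[x]$ and $[y]$ in any order.

\begin{table}[ht]
\centering
\caption{Satisfiability without a size bound. The entries for finite satisfiability are the same. Boolean connectives, movement operators and predicates other than $R$ are always allowed.}\label{tab:results}
\smallskip
\begin{tabular}{lll}
\toprule
Further devices allowed & $k\le1$ & $k\ge2$\\
\midrule
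none & decidable & decidable\\
knowing that only & undecidable & decidable, non-elementary\\
at least one of knowing where, $\equiv$, $R$ & undecidable & undecidable\\
\bottomrule
\end{tabular}
\end{table}

\noindent\emph{Structure of the paper.}\; Section~\ref{sec:language} fixes the language and models, and Section~\ref{sec:properties} proves three facts about updates and sight. Section~\ref{sec:tables} puts the domino problem into a form that the players can test, and Section~\ref{sec:undec} derives the undecidability results. Section~\ref{sec:dec} treats knowing that for $k\ge2$. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} lists what remains open. Two proofs are given in the appendices.

\section{Logical language and models}\label{sec:language}

We take the definitions of \cite{LGL}, except that a graph may have any size and its vertices need not be named. There are countably many constants and predicate symbols of each arity, among them a binary symbol $R$. A \emph{term} is a constant or one of the variables $x,y$.

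\begin{definition}
The formulas $\varphi$ of $\LL$ are given by
\[
\psi::=P\bar t\mid t\equiv t'\mid\neg\psi\mid\psi\land\psi\mid[z]\psi,
\qquad
\varphi::=\psi\mid K_zt\mid K_z\psi\mid\neg\varphi\mid\varphi\land\varphi\mid[z]\varphi,
\]
where $z\in\{x,y\}$. We write $\lr z$ for $\neg[z]\neg$. The four \emph{devices} $\mathsf{Eq}$, $\mathsf{Edge}$, $\mathsf{Where}$ and $\That$ are the formulas of the forms $t\equiv t'$, $Rtt'$, $K_zt$ and $K_z\psi$. For a set $\Theta$ of devices, $\LL[\Theta]$ consists of the formulas that use no device outside $\Theta$. Finally, $\Lwin$ consists of the formulas built from $K_xy$ by $\neg$, $\land$, $[x]$ and $[y]$.
\end{definition}

Let $(\bD,\bR)$ be a directed graph. We write $\bR(v)$ for the set of successors of $v$, and $\mathbb D^k(v)$ for the set of vertices at distance at most $k$ from $v$ in the underlying undirected graph. A \emph{situation} is a pair $\sigma=(\sigma(x),\sigma(y))$ of vertices. It is \emph{visible} if $\sigma(y)\in\mathbb D^k(\sigma(x))$. By $\mathsf R^z(\sigma)$ we denote the set of situations obtained from $\sigma$ by moving $z$ along one arrow. Both $\bR(\cdot)$ and $\mathsf R^z(\cdot)$ extend to sets by taking unions.

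\begin{definition}
A \emph{model} (with sight $k$) is a tuple $M=(\bD,\bI,\Sigma,\sim)$ such that
\begin{itemize}
\item $(\bD,\bI)$ is a first-order structure in which $\bR=\bI(R)$ is serial;
\item $\Sigma$ is a non-empty set of situations, with equivalence relations $\sim_x$ and $\sim_y$;
\item if $\sigma\sim_z\sigma'$, then $\sigma(z)=\sigma'(z)$, and moreover $\sigma=\sigma'$ when $\sigma$ is visible.
\end{itemize}
\end{definition}

\begin{definition}\label{def:update}
Formulas are evaluated at $\sigma\in\Sigma$. Atoms and connectives have their first-order meaning. The formula $K_zt$ holds if $t$ has the same value throughout the $\sim_z$-class of $\sigma$, and $K_z\psi$ holds if $\psi$ is true throughout that class. Let $\Sigma|\sigma$ be the union of the two classes of $\sigma$. Then $[z]\varphi$ holds if $(\bD,\bI,\Sigma',\sim'),\sigma'\models\varphi$ for all $\sigma'\in\mathsf R^z(\sigma)$, where
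\begin{itemize}
\item[(a)] $\Sigma'=\{\sigma'\}$ if $\sigma'$ is visible;
\item[(b)] otherwise $\Sigma'$ consists of the invisible members of $\mathsf R^z(\Sigma|\sigma)$;
\item[(c)] for each player, $\sim'$ relates the members of $\Sigma'$ in which that player has the same position.
\end{itemize}
\end{definition}

\begin{remark}\label{rem:vocab}
A finite model becomes a model in the sense of \cite{LGL} once its vertices are named. So a formula is \emph{finitely satisfiable}, that is, true in a model with finite $\bD$, iff it is satisfiable in $\ELCR$ for some finite set of constants. For a fixed set of constants, satisfiability can be decided by exhaustive search.\footnote{We do not use the calculus of \cite{LGL}. As printed in the arXiv version, its axiom $(\mathtt{R2})$, $[z]\neg\varphi\leftrightarrow\neg[z]\varphi$, fails when two moves of $z$ disagree on $\varphi$. This does not affect the decidability of $\ELCR$.}
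\end{remark}

We call a fragment \emph{strongly undecidable} if no decidable set contains all its finitely satisfiable formulas and none of its unsatisfiable ones. Satisfiability and finite satisfiability are then both undecidable, for this fragment and for every larger one.

\section{Some properties of updates and sight}\label{sec:properties}

The \emph{state} of $M,\sigma$ is the triple $(u,v,B)$, where $\sigma=(u,v)$ and $B=\{\sigma'(y)\mid\sigma'\sim_x\sigma\}$. Thus $v\in B$, and $K_xy$ says that $B=\{v\}$.

\begin{fact}\label{fact:state}
Let a move lead from the state $(u,v,B)$ to the state $(u',v',B')$. If $(u',v')$ is visible, then $B'=\{v'\}$. Otherwise $B'=B\setminus\mathbb D^k(u')$ if Cop moved, and $B'=\bR(B)\setminus\mathbb D^k(u)$ if Robber moved. The symmetric statement holds for Robber's uncertainty.
\end{fact}

\begin{proof}
The visible case is clause (a). In the other case, $\Sigma|\sigma$ is the union of $\{u\}\times B$ and the $\sim_y$-class of $\sigma$, whose members all have second coordinate $v$. The first part contributes the stated set to $B'$. If Cop moves, the second part contributes only $v$, which is in that set. If Robber moves, only situations with first coordinate $u$ contribute, and the only one in the second part is $\sigma$.
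\end{proof}

So, given $(\bD,\bI)$, the truth of a formula without $K_y$ depends only on the state. The next fact lets us detect sightings.

\begin{fact}\label{fact:test}
Let $\kappa$ be $K_xy$ or $K_xFy\lor K_x\neg Fy$, where $F$ is unary. Suppose that $\lr y\neg\kappa$ holds in the state $(u,v,B)$. Then, after Robber moves to $v'$, $\kappa$ holds iff $(u,v')$ is visible.
\end{fact}

\begin{proof}
The truth of $\kappa$ depends only on the new set $B'$, and $\kappa$ is true when $B'$ is a singleton. Hence every move to a visible situation makes $\kappa$ true. All other moves give the same $B'$, and by assumption one of them makes $\kappa$ false.
\end{proof}

Sight ignores the direction of the arrows, while movement respects it. From $k=2$ on, this allows us to choose the two independently.

\begin{fact}\label{fact:sight}
Let $k\ge1$, let $G_1,G_2$ be disjoint serial graphs, and let $X\subseteq G_1\times G_2$. Their union extends to a serial graph, finite if they are finite, in which a pair in $G_1\times G_2$ is visible iff it belongs to $X$. If $k\ge2$, no old vertex gets a new successor. If $k=1$, only first coordinates of pairs in $X$ do.
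\end{fact}

\begin{proof}
For each $(u,v)\in X$, add the arrow $u\to v$ if $k=1$. If $k\ge2$, add a path $u\leftarrow o_1\to\dots\to o_{k-1}\to v$ with fresh inner vertices. An undirected path from $G_1$ to $G_2$ traverses one of these connections in full. So it has length at least $k$, with equality only if it is that connection.
\end{proof}

\section{Encoding the domino problem}\label{sec:tables}

A \emph{domino system} is a finite set $\Delta$ with relations $\mathit{Hor},\mathit{Ver}\subseteq\Delta^2$. A \emph{tiling} is a map $f:\mathbb N^2\to\Delta$ with $(f(i,j),f(i+1,j))\in\mathit{Hor}$ and $(f(i,j),f(i,j+1))\in\mathit{Ver}$ for all $i,j$. A \emph{periodic tiling} is such a map on a torus $\mathbb Z_p^2$.

\begin{fact}[Berger, Gurevich and Koryakov; see {\cite[Theorem 3.1.7]{BGG}}]\label{fact:domino}
No decidable set contains all domino systems with a periodic tiling and none of those without a tiling.
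\end{fact}

Given a domino system, our \emph{labels} are $\sN,\sH,\sV$, the \emph{colours} $\Col_c$ for $c\in\mathbb Z_5$, and the \emph{tiles} $\Til_d$ for $d\in\Delta$. We list them as $P_1,\dots,P_m$, with $P_1=\sN$.

\begin{definition}
A \emph{table} consists of a non-empty set $U$ of \emph{posts}, a non-empty set $S$ of \emph{cells}, a non-empty set $E(s)$ of \emph{corners} for each cell $s$, and relations $P_1,\dots,P_m\subseteq U\times E$, where $E=\bigcup_sE(s)$. Put $P[e]=\{u\mid P(u,e)\}$. Corners $e,e'$ are \emph{twins} if $P[e]=P[e']$ for all labels $P$. The table is \emph{keyed} if $e,e'$ are twins whenever $\sN[e]\cap\sN[e']\ne\emptyset$.
\end{definition}

Read $\sN(u,e)$ as ``$u$ names $e$'', and $\sH(u,e)$ and $\sV(u,e)$ as ``$u$ names the right neighbour of $e$'' and ``$u$ names the upper neighbour of $e$''. In the following formulas, $u$ ranges over $U$, $s$ over $S$, and $e$ over $E(s)$, and every label is applied to $(u,e)$. Let $\mathit{cell}_c:=\bigwedge_{i=0}^3\exists e\,\Col_{c+i}$, and let $\mathit{link}^{\sH}_{c,c'}$ be the conjunction of
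\begin{gather*}
\forall e\big((\Col_c\to\sH)\land(\Col_{c'}\to\sN)\big)\ \lor\ \forall e\big((\Col_c\to\neg\sH)\land(\Col_{c'}\to\neg\sN)\big),\\
\bigwedge_{(d,d')\notin\mathit{Hor}}\neg\big(\exists e(\Col_c\land\Til_d)\land\exists e(\Col_{c'}\land\Til_{d'})\big).
\end{gather*}
Define $\mathit{link}^{\sV}_{c,c'}$ in the same way from $\sV$ and $\mathit{Ver}$. We consider four conditions:
\begin{align}
&\forall s\,\forall e\,(\exists u\,P\to\forall u\,P),\quad\text{for every colour or tile }P;\tag{T1}\\
&\forall s\,\forall e\,\exists u\,\big(\sN\land\textstyle\bigvee_d\Til_d\big);\tag{T2}\\
&\forall u\,\exists s\,\textstyle\bigvee_c\big(\mathit{cell}_c\land\exists e(\Col_c\land\sN)\big);\tag{T3}\\
&\forall u\,\forall s\,\textstyle\bigwedge_c\big(\mathit{cell}_c\to\mathit{link}^{\sH}_{c,c+1}\land\mathit{link}^{\sH}_{c+2,c+3}\land\mathit{link}^{\sV}_{c,c+2}\land\mathit{link}^{\sV}_{c+1,c+3}\big).\tag{T4}
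\end{align}

A periodic tiling $f$ can be taken to be defined on $W=\mathbb Z_p^2$ with $5\mid p$. Its \emph{torus table} has $U=S=E=W$ and $E(s)=s+\{(0,0),(1,0),(0,1),(1,1)\}$. We put $\sN[e]=\{e\}$, $\sH[e]=\{e+(1,0)\}$ and $\sV[e]=\{e+(0,1)\}$. For every post, the corner $e=(i,j)$ has just the colour $i+2j\bmod5$ and the tile $f(e)$.

One table \emph{covers} another if there are surjections from its posts, cells and corners onto those of the other that preserve and reflect the labels and map each $E(s)$ onto the set of corners of the image of $s$.

\begin{lemma}\label{lem:tables}
\textup{(1)} Every cover of a torus table satisfies \textup{(T1)--(T4)}. \textup{(2)} If a keyed table satisfies \textup{(T1)--(T4)}, then the domino system has a tiling.
\end{lemma}

\begin{proof}
(1) In a torus table, let $s$ have colour $c$. Its corners, in the order listed, have the colours $c,c+1,c+2,c+3$. So $\mathit{cell}_{c'}$ holds at $s$ just for $c'=c$, and the four conditions follow from the definition of the labels. They contain no equality, so they pass to covers.

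(2) By (T1), the colours and tiles of a corner do not depend on the post. By (T2), every corner $e$ has a tile, and $\sN[e]\neq\emptyset$. Write $e\to_{\sH}e'$ if $\sH[e]=\sN[e']$ and every tile of $e$ is $\mathit{Hor}$-related to every tile of $e'$. This relation respects twins. If $e\to_{\sH}e'$ and $e\to_{\sH}e''$, then $\sN[e']=\sN[e'']\ne\emptyset$, so $e'$ and $e''$ are twins. Thus $\to_{\sH}$ induces a partial function $h$ on the twin classes. In the same way, $\sV$ and $\mathit{Ver}$ give a relation $\to_{\sV}$ and a partial function $g$.

Take any corner $e$ and any $u\in\sN[e]$. By (T3), some cell $s$ has corners $e_0,\dots,e_3$ of colours $c,\dots,c+3$ with $\sN(u,e_0)$. Then $e_0$ is a twin of $e$. Since $\mathit{cell}_c$ holds at $s$ for every post, (T4) gives
\[
e_0\to_{\sH}e_1,\qquad e_2\to_{\sH}e_3,\qquad e_0\to_{\sV}e_2,\qquad e_1\to_{\sV}e_3 .
\]
Hence $h$ and $g$ are total and commute. Choose a tile of each class and fix a class $w$. Assigning to $(i,j)$ the chosen tile of $h^ig^j(w)$ gives a tiling.
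\end{proof}

In (T1)--(T4), the quantifiers above a label always come in the order $u,s,e$ or $s,e,u$. Both orders can be played in the game.

\begin{definition}\label{def:reads}
Given $M,\sigma$, put $U=\bR(\sigma(x))$, $S=\bR(\sigma(y))$ and $E(s)=\bR(s)$. An \emph{opening} consists of three moves: Robber goes to some $s\in S$ and then to some $e\in E(s)$, and Cop goes to some $u\in U$, either first or last. So
\[
\Op\varphi:=[x][y][y]\varphi\land[y][y][x]\varphi
\]
says that $\varphi$ holds after every opening. Formulas $\pi_1,\dots,\pi_m$ \emph{display} a table on $U,S,E$ if, after every opening, $\pi_i$ holds iff $P_i(u,e)$.

A fragment closed under $\neg,\land,[x],[y]$ \emph{reads tables} if from $m$ one can compute formulas $\gamma,\pi_1,\dots,\pi_m$ of the fragment such that
\begin{itemize}
\item[(i)] whenever $M,\sigma\models\gamma$, the $\pi_i$ display a keyed table;
\item[(ii)] for every torus table with $m$ labels, there are a finite $M$ and a $\sigma$ such that $M,\sigma\models\gamma$ and the $\pi_i$ display a cover of that table.
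\end{itemize}
\end{definition}

\begin{lemma}\label{lem:reduction}
A fragment that reads tables is strongly undecidable.
\end{lemma}

\begin{proof}
In the conjunction of (T1)--(T4), replace $\forall u$ by $[x]$, both $\forall s$ and $\forall e$ by $[y]$, the existential quantifiers by the dual operators, and $P_i$ by $\pi_i$. Call the result $\chi$. When the $\pi_i$ display a table, $\chi$ is true iff that table satisfies (T1)--(T4). By Lemma~\ref{lem:tables}, $\gamma\land\chi$ is finitely satisfiable if there is a periodic tiling, and unsatisfiable if there is no tiling. Now apply Fact~\ref{fact:domino}.
\end{proof}

\section{Undecidable fragments of $\ELCR$}\label{sec:undec}

It remains to force tables to be keyed. We first do so by the inference of Example~\ref{ex:merge}. From a post, Cop will be unable to see the corners that it names. If she nevertheless knows where Robber is one move later, still without seeing him, then all those corners have the same successor.

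\begin{lemma}\label{lem:inference}
For $k\ge1$, the fragment $\Lwin$ reads tables.
\end{lemma}

\begin{proof}
Write $\kappa$ for $K_xy$. Let $\pi_i:=[y]\lr y^i\kappa$, and let $\gamma$ be the conjunction of
\begin{align*}
\gamma_1&:=\Op[y]\kappa, & \gamma_2&:=[x][y]\neg\kappa,\\
\gamma_3&:=[x][y][y](\pi_1\to\neg\kappa), & \gamma_4&:=[y][y][y][x]\neg\kappa.
\end{align*}

(1) We verify (i). Let $M,\sigma\models\gamma$. After an opening that ends at $(u,e)$, and a further move of Robber to $w$, the state is $(u,w,\{w\})$ by $\gamma_1$. So the $\pi_i$ display the table given by
\begin{equation}\label{eq:display}
P_i(u,e)\quad\text{iff}\quad\lr y^i\kappa\text{ holds in the state }(u,w,\{w\})\text{ for all }w\in\bR(e).
\end{equation}
Suppose that $\sN(u,e)$ and $\sN(u,e')$, where $e\in E(s)$ and $e'\in E(s')$. Robber can walk to any vertex of $\bR(e)\cup\bR(e')$ in three moves, after which Cop can move to $u$. By $\gamma_4$, none of these vertices lies in $\mathbb D^k(u)$.

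Now let Cop move to $u$ first, reaching a state $(u,\sigma(y),B_0)$, and compare Robber's walks $s,e$ and $s',e'$. By $\gamma_2$ and $\gamma_3$, $\kappa$ is false after each step of either walk, so he is seen on neither. By Fact~\ref{fact:state}, both walks lead to the same set
\[
B_2=\bR\big(\bR(B_0)\setminus\mathbb D^k(u)\big)\setminus\mathbb D^k(u),
\]
and hence $e,e'\in B_2$. One more move of Robber leads to $\bR(B_2)\setminus\mathbb D^k(u)$. This set includes $\bR(e)\cup\bR(e')$, and it is a singleton by $\gamma_1$. By seriality $\bR(e)=\bR(e')$, so $e$ and $e'$ are twins by~\eqref{eq:display}.

(2) We construct the model for (ii). Take a torus table on $W$, and let $a,b$ range over $W$. The graph $G_1$ has the arrows $r_x\to u_a$ and a loop at each $u_a$. The graph $G_2$ has the vertices $r_y$, $s_a$, $e_b^0$, $e_b^1$, $w_b$, and $t_{b,i}^0,t_{b,i}^1,t_{b,i}^2$ for $1\le i\le m$. Its arrows are, for all possible upper indices,
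\[
r_y\to s_a,\qquad s_a\to e_b^j\ \ (b\in E(a)),\qquad e_b^j\to w_b,\qquad w_b\to t_{b,1}^j,\qquad t_{b,i}^j\to t_{b,i+1}^{j'}\ \ (i<m),
\]
and a loop at each $t^j_{b,m}$. Apply Fact~\ref{fact:sight} to
\[
X=\{(u_a,e_b^j)\mid a\ne b,\ j\in\{0,1\}\}\ \cup\ \{(u_a,t_{b,i}^0)\mid P_i(a,b)\},
\]
and let $\Sigma=\{(r_x,r_y)\}$. For $k=1$ the vertices $u_a$ get new successors. This does not matter, because no formula moves Cop twice.

(3) We check this model. From $r_x$, Cop sees nothing in $G_2$. From $u_a$, she sees no vertex $s_b$ or $w_b$. Since $|W|>1$, both $\gamma_2$ and $\gamma_4$ hold. Consider an opening, in either order, that ends at $(u_a,e_b^j)$. Cop's set is then $\{e_b^j\}$ if $a\ne b$, and $\{e_b^0,e_b^1\}$ if $a=b$. In both cases Robber's next move turns it into $\{w_b\}$, which gives $\gamma_1$.

After $i$ further moves he is at one of $t^0_{b,i},t^1_{b,i},t^2_{b,i}$, and each of them can be reached. If he is not seen there, Cop's set contains both $t^1_{b,i}$ and $t^2_{b,i}$. So $\pi_i$ holds after the opening iff $(u_a,t^0_{b,i})$ is visible, that is, iff $P_i(a,b)$. Thus the $\pi_i$ display a cover of the torus table. In particular, $\pi_1$ holds only if $a=b$. In that case $\kappa$ is false after the opening, which gives $\gamma_3$.
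\end{proof}

With sight $0$, a post sees only itself, so this model is not available. Instead, we let a post be a successor of the corners that it names.

\begin{lemma}\label{lem:contact}
The following fragments read tables:
\begin{itemize}
\item[\textup{(1)}] for every $k$, the formulas built by $\neg,\land,[x],[y]$ from $Ryx$ alone, or from $x\equiv y$ alone;
\item[\textup{(2)}] for $k=0$, the fragment $\Lwin$;
\item[\textup{(3)}] for $k\le1$, the formulas of $\LL[\That]$ with two unary predicates and no constants.
\end{itemize}
\end{lemma}

\begin{proof}
(1) Let $\rho$ be $Ryx$, or the equivalent formula $\lr y\,x\equiv y$. Put
\[
\xi_i:=\lr y^{m+i}\rho,\qquad\pi_i:=[y]\xi_i,\qquad\gamma_0:=\Op\Big((\pi_1\to\rho)\land\bigwedge_{i=1}^m(\lr y\xi_i\to[y]\xi_i)\Big).
\]
The truth of these formulas depends only on the situation, so the $\pi_i$ always display a table. Assume $\gamma_0$, and let $\sN(u,e)$ and $\sN(u,e')$. By the first conjunct, $u$ is a successor of both $e$ and $e'$. By the other conjuncts, for every post $u'$, each of $P_i(u',e)$ and $P_i(u',e')$ is equivalent to the truth of $\xi_i$ at $(u',u)$. This proves (i).

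For (ii), take a torus table on $W$. Let $G$ be the graph with the following arrows, for $a,b\in W$:
\begin{gather*}
r_x\to w_a,\qquad r_y\to s_a,\qquad s_a\to e_b\ \ (b\in E(a)),\qquad e_b\to w_b,\\
w_b\to t_{b,1}\to\dots\to t_{b,2m+1}\to t_{b,2m+1},\qquad t_{b,m+i}\to w_a\ \text{ whenever }P_i(a,b).
\end{gather*}
At $(w_a,w_b)$, the formula $\xi_i$ says that some walk of length $m+i+1\le2m+1$ leads from $w_b$ to $w_a$. Successive visits to $w$-vertices are at least $m+2$ steps apart, so such a walk meets no $w$-vertex on the way. Hence $\xi_i$ holds there iff $P_i(a,b)$. The only successor of $e_b$ is $w_b$, and $\sN(a,b)$ means $a=b$. So $\gamma_0$ holds at $(r_x,r_y)$, and the $\pi_i$ display a copy of the torus table.

For the other two parts we use the graph $G^4$ with vertices $(v,j)$, for $v\in G$ and $0\le j\le3$, in which $(v,j)\to(v',j')$ iff $v\to v'$. We let $\Sigma=\{((r_x,0),(r_y,0))\}$. The projection onto $G$ preserves the truth value of every formula built from $\rho$. So $\gamma_0$ holds in $G^4$ too, and the $\pi_i$ display a cover of the torus table.

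Call a state \emph{relevant} if it arises from an opening followed by at most $2m+1$ moves of Robber. In evaluating $\gamma_0$, or $\pi_i$ after an opening, we evaluate $\rho$ only in relevant states. It therefore suffices to find $\rho^*$ and $\delta$ in the fragment such that $\delta$ holds in $G^4$, and such that in every model of $\delta$ the formulas $\rho^*$ and $\rho$ agree in all relevant states. We then replace $\rho$ by $\rho^*$ throughout and add $\delta$ to $\gamma_0$.

(2) Let $k=0$. Put $\kappa:=K_xy$, $\rho^*:=\lr y\kappa$ and $\delta:=\Op\bigwedge_{j=0}^{2m+1}[y]^j\lr y\neg\kappa$. By Fact~\ref{fact:test}, in a relevant state of a model of $\delta$, the formula $\rho^*$ says that Robber can move into Cop's sight. For $k=0$, this is $\rho$. In $G^4$ every vertex has at least four successors, and Cop sees at most one of them. So $\delta$ holds there.

(3) Let $k\le1$. With unary predicates $A$ and $F$, put $\kappa:=K_xFy\lor K_x\neg Fy$, $\rho^*:=\lr y(Ay\land\kappa)$ and
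\[
\delta:=[x](Ax\land[x]\neg Ax)\ \land\ \Op\bigwedge_{j=0}^{2m+1}[y]^j\Big((\lr yAy\to\lr y\neg\kappa)\land[y](Ay\to[y]\neg Ay)\Big).
\]
Let $(u,v,B)$ be a relevant state of a model of $\delta$. If $u\in\bR(v)$, then Robber's move to $u$ witnesses $\rho^*$. Conversely, let his move to $v'$ witness $\rho^*$. Then $\lr y\neg\kappa$ holds, so $(u,v')$ is visible by Fact~\ref{fact:test}. Both $u$ and $v'$ satisfy $A$, and neither has a successor satisfying $A$. So no arrow joins them. As $k\le1$, we get $v'=u$, and $\rho$ holds.

In $G^4$, let $A$ hold at the vertices $(w_a,j)$, and let $F$ hold at the vertices $(v,0)$ and $(v,1)$. No arrow joins two $A$-vertices, so from a post Cop sees no $A$-vertex except her own. If Robber has a successor $(w_b,j)$, then all four copies of $w_b$ are successors, and at least three are unseen. These include a vertex with $F$ and a vertex without $F$, so moving to one of them makes $\kappa$ false. Hence $\delta$ holds in $G^4$.
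\end{proof}

\begin{theorem}\label{thm:undec}
For every $k\ge0$, the fragments $\Lwin$, $\LL[\mathsf{Eq}]$ and $\LL[\mathsf{Edge}]$ are strongly undecidable. For $k\le1$, so is $\LL[\That]$. For $\Lwin$, this holds even for formulas in which no $[x]$ lies in the scope of another.
\end{theorem}

\begin{proof}
Combine Lemmas~\ref{lem:reduction}, \ref{lem:inference} and~\ref{lem:contact}. The formulas $\gamma\land\chi$ obtained from Lemmas~\ref{lem:inference} and~\ref{lem:contact}(2) have no nested $[x]$.
\end{proof}

This also limits what can be achieved within the original finite semantics.

\begin{corollary}
Fix $k\ge0$. The formulas of $\Lwin$ that are valid in $\ELCR$ for every finite set of constants are not recursively enumerable. Moreover, no computable function of a finitely satisfiable $\varphi\in\Lwin$ bounds the number of constants needed to satisfy it in $\ELCR$.
\end{corollary}

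\begin{proof}
Finite satisfiability is recursively enumerable. By Remark~\ref{rem:vocab}, either an enumeration or a bound as in the statement would make it decidable.
\end{proof}

\section{Decidability of knowing that}\label{sec:dec}

We now show that Lemma~\ref{lem:contact}(3) cannot be extended to any $k\ge2$, even with nested and common knowledge. The update of Definition~\ref{def:update} is not meant for nested knowledge \cite[Remark~4]{LGL}, so we use the standard semantics of synchronous perfect recall \cite{FHMV}.

\begin{definition}
The language $\LC$ is built from the atoms $P\bar t$ with $P\neq R$ by unrestricted use of $\neg$, $\land$, $[z]$, the operators $K_z$ of knowing that, and an operator $C$. It has neither equality nor formulas $K_zt$.

A \emph{history} of $M$ consists of a \emph{schedule} $\tau=z_1\dots z_l\in\{x,y\}^*$ and a sequence $\sigma_0\dots\sigma_l$ with $\sigma_0\in\Sigma$ and $\sigma_i\in\mathsf R^{z_i}(\sigma_{i-1})$. Two histories are related by $\approx_z$ if they have the same schedule, $\sigma_0\sim_z\sigma'_0$, and for all $i\ge1$ we have $\sigma_i(z)=\sigma'_i(z)$, with $\sigma_i=\sigma_i'$ if either is visible.

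At a history, atoms are evaluated in the last situation. The operator $[z]$ ranges over the extensions by one move of $z$, $K_z$ ranges over $\approx_z$, and $C$ ranges over the transitive closure of ${\approx_x}\cup{\approx_y}$. Truth at $M,\sigma$ is truth at the history $\sigma$ with empty schedule $\varepsilon$.
\end{definition}

\begin{fact}\label{fact:conservative}
On $\LL[\That]$, this semantics agrees with Definition~\ref{def:update}.
\end{fact}

\begin{proof}
For a history $h$, let $B(h)$ be the set of Robber's last positions in the histories $h'\approx_xh$. Initially this is the set $B$ of the state. By the definition of $\approx_x$, it changes under a move exactly as in Fact~\ref{fact:state}. The same holds with the players exchanged. In $\LL[\That]$, knowledge is applied only to formulas whose truth depends on the last situation alone, so the claim follows by induction on formulas.
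\end{proof}

We reduce $\LC$ to the product logic $\KK$. Its formulas are evaluated at pairs of points from two Kripke frames, under an arbitrary valuation on pairs. The operator $\Box_j$ ranges over the successors of the $j$th coordinate and keeps the other one fixed.

\begin{fact}\label{fact:KK}
Satisfiability in $\KK$ is decidable \textup{\cite{GS1}}, and every satisfiable formula is satisfiable in a product of two finite frames \textup{\cite{GS2}}. It is not decidable in elementary time \textup{\cite{GJL}}.
\end{fact}

Fix $\varphi\in\LC$. Let $n$ be its \emph{move depth}, the greatest nesting of movement operators in it.

\begin{definition}
A \emph{board} is a product $T_1\times T_2$ of two rooted trees, with a valuation, such that in both trees the nodes of depth at most $n$ have children and those of depth $n+1$ have none. \emph{Board formulas} extend the language of $\KK$ by operators $\up_1$ and $\up_2$. Here $\Box_j$ ranges over children, and $\up_j\chi$ holds if the $j$th coordinate has a parent and $\chi$ holds after passing to it. A board \emph{satisfies} the formulas that are true at its pair of roots.
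\end{definition}

Put $\boxplus\chi:=\bigwedge_{i,j\le n+1}\Box_1^i\Box_2^j\chi$. A board satisfies $\boxplus\chi$ iff $\chi$ is true at all its pairs.

\begin{lemma}\label{lem:boards}
Given $n$ and a board formula, one can decide whether some board satisfies it. If some board does, then so does a finite one.
\end{lemma}

\begin{proof}
Replace an innermost subformula $\up_j\chi$ by a fresh variable $p$, and add the conjuncts
\[
\boxplus\big((\chi\to\Box_jp)\land(\neg\chi\to\Box_j\neg p)\big)\qquad\text{and}\qquad\textstyle\bigwedge_{i\le n+1}\Box_{3-j}^i\neg p .
\]
On a board, they say exactly that $p$ and $\up_j\chi$ agree everywhere. Repeat until no $\up_j$ is left. Then add $\Box_j^{n+2}\bot$ and $\Box_j^i\Diamond_j\top$ for $i\le n$ and $j=1,2$, which every board satisfies. If the result is true in a product of two frames, then unravelling both frames gives a board that satisfies it. This board is finite if the frames are. Now apply Fact~\ref{fact:KK}.
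\end{proof}

The two trees will hold the walks of the two players. We use the variables $\ini$, $\vis$, and $q_\alpha$ for each atom $\alpha$ of $\varphi$. A board is \emph{proper} if $q_\alpha$ is independent of the first coordinate whenever $x$ does not occur in $\alpha$, and independent of the second whenever $y$ does not. Independence of the $j$th coordinate is expressed by $\boxplus((q_\alpha\to\Box_jq_\alpha)\land(\neg q_\alpha\to\Box_j\neg q_\alpha))$.

\begin{definition}\label{def:plays}
Let $\tau$ be a schedule with $|\tau|\le n$. Its \emph{level} is $(1+|\tau|_x,\,1+|\tau|_y)$, where $|\tau|_z$ counts the occurrences of $z$. Let $(a,b)$ be a pair of nodes with these depths. For $0\le i\le|\tau|$, let $(a_i,b_i)$ be the pair of their ancestors at the level of the prefix of $\tau$ of length $i$, where a node counts as its own ancestor.
\begin{itemize}
\item The pair $(a,b)$ is a \emph{$\tau$-play} if $\ini$ holds at $(a_0,b_0)$.
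\item Its \emph{anchor} is $(a_i,b_i)$ for the greatest $i\ge1$ such that $\vis$ holds there. If there is no such $i$, the anchor is the pair of roots.
\item Two $\tau$-plays are \emph{$x$-linked} if they have the same anchor and the same first coordinate. They are \emph{$y$-linked} if they have the same anchor and the same second coordinate.
\item A \emph{chain of length $l$} is a sequence $p_0,\dots,p_l$ of $\tau$-plays in which neighbours are linked.
\end{itemize}
A subformula of $\varphi$ \emph{fits} $\tau$ if its move depth is at most $n-|\tau|$. Such formulas are evaluated at $\tau$-plays. An atom $\alpha$ is read as $q_\alpha$. The operator $[x]$ ranges over the $\tau x$-plays $(a',b)$ with $a'$ a child of $a$, and $[y]$ is symmetric. The operator $K_z$ ranges over $z$-linked plays, and $C$ over the plays reached by chains.
\end{definition}

The next lemma is the only step of the decision procedure that needs $k\ge2$.

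\begin{lemma}\label{lem:unravel}
\textup{(1)} If $\varphi$ is satisfiable, then it is true at an $\varepsilon$-play of a proper board. \textup{(2)} If $k\ge2$ and $\varphi$ is true at an $\varepsilon$-play of a finite proper board, then $\varphi$ is finitely satisfiable.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:unravel}.
\end{proof}

We next translate $\varphi$ into a board formula. The formula $\up_j^d\top\land\neg\up_j^{d+1}\top$ says that the $j$th coordinate has depth $d$, and each pair $(a_i,b_i)$ is reached from $(a,b)$ by a fixed string of parent operators. So, for $1\le i\le|\tau|$, there is a board formula $\mathit{anc}_{\tau,i}$ saying that the current pair is a $\tau$-play with anchor $(a_i,b_i)$. Likewise, let $\mathit{anc}_{\tau,0}$ say that it is a $\tau$-play anchored at the roots. Put $\mathit{play}_\tau:=\bigvee_i\mathit{anc}_{\tau,i}$ and
\[
\mathsf K_x^\tau\chi:=\bigwedge_{i=0}^{|\tau|}\Big(\mathit{anc}_{\tau,i}\to\up_2^{d_i}\Box_2^{d_i}(\mathit{anc}_{\tau,i}\to\chi)\Big),
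\]
where $d_i$ is the difference in depth between $b$ and the second coordinate of the anchor in case $i$. Define $\mathsf K_y^\tau$ symmetrically, and put $\mathsf E^\tau\chi:=\mathsf K^\tau_x\chi\land\mathsf K^\tau_y\chi$. At a $\tau$-play, $\mathsf K_z^\tau\chi$ says that $\chi$ holds at all $z$-linked plays.

For subformulas that fit $\tau$, let the translation $(\cdot)^\tau$ commute with $\neg$ and $\land$, and put
\[
\alpha^\tau=q_\alpha,\quad([x]\psi)^\tau=\Box_1\psi^{\tau x},\quad([y]\psi)^\tau=\Box_2\psi^{\tau y},\quad(K_z\psi)^\tau=\mathsf K^\tau_z\psi^\tau,\quad(C\psi)^\tau=c_{\psi,\tau},
\]
where the $c_{\psi,\tau}$ are fresh variables. Let $\theta$ be the conjunction of the formulas expressing properness, the formula $\Diamond_1\Diamond_2(\ini\land\varphi^\varepsilon)$, and
\begin{equation}\label{eq:closure}
\boxplus\big(\mathit{play}_\tau\land c_{\psi,\tau}\to\psi^\tau\land\mathsf E^\tau c_{\psi,\tau}\big)\qquad\text{for each variable }c_{\psi,\tau}.
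\end{equation}
Call a board \emph{fulfilling} if from every $\tau$-play at which some $c_{\psi,\tau}$ is false, a chain leads to a $\tau$-play at which $\psi^\tau$ is false.

\begin{fact}\label{fact:translation}
If $\varphi$ is true at an $\varepsilon$-play of a proper board, then some fulfilling board satisfies $\theta$. Conversely, a fulfilling board that satisfies $\theta$ is proper, and $\varphi$ is true at one of its $\varepsilon$-plays.
\end{fact}

\begin{proof}
For the first claim, make $c_{\psi,\tau}$ true at just those $\tau$-plays where $C\psi$ holds. Then $\psi$ and $\psi^\tau$ agree at $\tau$-plays by induction on $\psi$, and the claim follows. For the second, the same agreement holds by induction. Indeed, if $c_{\psi,\tau}$ is true at a play, then \eqref{eq:closure} makes $\psi^\tau$ true along every chain from it. If it is false, then some chain refutes $\psi^\tau$.
\end{proof}

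Fulfilment speaks of arbitrarily long chains, which zigzag between the two coordinates. We show that the board can be changed so that short chains suffice. The idea is to make it so symmetric that every long chain has a shortcut.

\begin{lemma}\label{lem:short}
One can compute from $\varphi$ a number $\ell$ with the following property. If a fulfilling board satisfies $\theta$, then so does a board that is fulfilling by chains of length at most $\ell$.
\end{lemma}

\begin{proof}
Let $\Phi$ consist of $\vis$ and the subformulas of $\theta$. The \emph{type} of a pair is the set of members of $\Phi$ that are true at it. A \emph{morphism} of boards is a pair of maps, one for each tree, which preserve depths and parents and together preserve types. A pair is a $\tau$-play iff its image under a morphism is one, and morphisms send anchors to anchors and chains to chains. Hence:
\begin{itemize}
\item[$(*)$] A board is fulfilling if each of its pairs lies in the image of a morphism from a fulfilling board.
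\end{itemize}
We start with a fulfilling board on $T_1\times T_2$ that satisfies $\theta$.

(1) \emph{Copying the first tree.} Let $J$ be an infinite set with $|J|\ge|T_1|$. Replace each node $a\in T_1$ of depth $d$ by the nodes $(a,j_1\dots j_d)$ with $j_i\in J$. The parent of such a node is $(a^-,j_1\dots j_{d-1})$, where $a^-$ is the parent of $a$. Pull the valuation back along the projection. The projection preserves parents and maps children onto children, so it preserves types. Each sequence $j_1\dots j_{n+1}$ gives a morphism $(a,b)\mapsto((a,j_1\dots j_d),b)$ from the old board. By $(*)$, the new board is fulfilling. From now on, $T_1$ denotes the new tree.

(2) \emph{Closing the second tree under symmetries.} For $b\in T_2$, with branch $b^0,\dots,b^d=b$ from the root $b^0$, define a labelling of $T_1$ by
\[
\lambda_b(a):=\big(\mathrm{type}(a,b^0),\dots,\mathrm{type}(a,b^d)\big).
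\]
Let $\Gamma$ be the group of automorphisms $g$ of the rooted tree $T_1$ with $\lambda_{b^0}\circ g=\lambda_{b^0}$, and put
\[
T_2':=\{\lambda_b\circ g\mid b\in T_2,\ g\in\Gamma\}.
\]
The parent of $\mu\in T_2'$ is obtained by deleting the last entry of every $\mu(a)$. This makes $T_2'$ a tree of the required shape, with root $\lambda_{b^0}$. Make a variable true at $(a,\mu)$ iff it belongs to the last entry of $\mu(a)$.

We claim that the type of $(a,\mu)$ is the last entry of $\mu(a)$. Equivalently, whenever $\mu=\lambda_b\circ g$, a formula of $\Phi$ holds at $(a,\mu)$ iff it holds at $(ga,b)$ in $T_1\times T_2$. We use induction on the formula. Variables and Boolean connectives are immediate. The cases of $\Box_1$ and $\up_1$ hold because $g$ is an automorphism. The case of $\up_2$ holds because $\mu$ and $b$ have the same depth and the parent of $\mu$, if any, is $\lambda_{b^-}\circ g$.

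If $\Box_2\chi$ fails at $(ga,b)$, then $\chi$ fails at $(ga,c)$ for a child $c$ of $b$. So $\chi$ fails at $(a,\lambda_c\circ g)$, and $\lambda_c\circ g$ is a child of $\mu$. Suppose instead that $\Box_2\chi$ holds at $(ga,b)$, and let $\lambda_c\circ g'$ be any child of $\mu$. Then $\mu=\lambda_{c^-}\circ g'$, so $(g'a,c^-)$ has the same type as $(ga,b)$. Hence $\chi$ holds at $(g'a,c)$, and therefore at $(a,\lambda_c\circ g')$. This proves the claim.

So $T_1\times T_2'$ satisfies $\theta$. For $g\in\Gamma$, the map $(a,b)\mapsto(g^{-1}a,\lambda_b\circ g)$ is a morphism into it, and the images of these maps exhaust it. By $(*)$, it is fulfilling. Moreover, each $f\in\Gamma$ gives a morphism of $T_1\times T_2'$ into itself, namely
\[
\hat f(a,\mu):=(fa,\ \mu\circ f^{-1}).
\]

(3) \emph{Counting orbits.} Fix $\mu=\lambda_b\circ g$. Working up from the leaves, define the \emph{kind} of $a\in T_1$ as the pair consisting of $\mu(a)$ and the set of kinds of the children of $a$. Each kind that occurs among the children of a node occurs exactly $|J|$ times among them. This holds for $\lambda_b$ by step (1), and it passes to $\mu$ because $g$ is an automorphism. By induction from the leaves, nodes of the same depth and kind have isomorphic $\mu$-labelled subtrees.

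The \emph{$\mu$-profile} of a node is the sequence of kinds on the branch from the root to it. If $a$ and $a'$ have the same $\mu$-profile, then some automorphism $f$ of $T_1$ satisfies $\mu\circ f=\mu$ and $fa=a'$. To build $f$, work down from the root, matching children of equal kind bijectively and always matching the next nodes of the two branches. Since $\mu$ determines $\lambda_{b^0}$ entry by entry, we have $f\in\Gamma$.

The labelling $\mu$ takes at most $\nu_0:=2^{|\Phi|(n+2)}$ values. Put $\nu_{i+1}:=\nu_0\,2^{\nu_i}$. There are at most $\nu_i$ kinds at depth $n+1-i$. So the nodes of any one depth have at most $\nu:=(\nu_{n+1})^{n+2}$ different $\mu$-profiles. We let $\ell:=2\nu$.

(4) \emph{Shortening chains.} In $T_1\times T_2'$, take a $\tau$-play $p_0$ at which $c_{\psi,\tau}$ is false. Let $p_0,\dots,p_l$ be a shortest chain from it to a play at which $\psi^\tau$ is false. All its members have the same anchor $(a^\circ,\mu^\circ)$.

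Suppose that the first coordinates of $p_i$ and $p_j$ have the same $\mu^\circ$-profile, where $j\ge i+2$. By step (3), some $f\in\Gamma$ with $\mu^\circ\circ f=\mu^\circ$ sends the first coordinate of $p_j$ to that of $p_i$. It fixes their common ancestor $a^\circ$, so $\hat f$ fixes the anchor. Hence $\hat fp_j$ is $x$-linked to $p_i$, and
\[
p_0,\dots,p_i,\ \hat fp_j,\dots,\hat fp_l
\]
is a shorter chain to a play at which $\psi^\tau$ is false. This is a contradiction. So the first coordinates of $p_0,p_2,p_4,\dots$ have distinct $\mu^\circ$-profiles, and $l<2\nu$.
\end{proof}

\begin{theorem}\label{thm:dec}
For $k\ge2$, satisfiability for $\LC$ is decidable, and every satisfiable formula of $\LC$ is finitely satisfiable. The set of satisfiable formulas is the same for all $k\ge2$.
\end{theorem}

\begin{proof}
Let $\theta_\ell$ be the conjunction of $\theta$ and the formulas $\boxplus(\mathit{play}_\tau\land(\mathsf E^\tau)^\ell\psi^\tau\to c_{\psi,\tau})$. A board satisfies $\theta_\ell$ iff it satisfies $\theta$ and is fulfilling by chains of length at most $\ell$.

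If $\varphi$ is satisfiable, then some board satisfies $\theta_\ell$, by Lemma~\ref{lem:unravel}(1), Fact~\ref{fact:translation} and Lemma~\ref{lem:short}. If some board satisfies $\theta_\ell$, then a finite one does by Lemma~\ref{lem:boards}, so $\varphi$ is finitely satisfiable by Fact~\ref{fact:translation} and Lemma~\ref{lem:unravel}(2). Thus satisfiability and finite satisfiability of $\varphi$ are both equivalent to the existence of a board for $\theta_\ell$. This condition does not involve $k$, and Lemma~\ref{lem:boards} decides it.
\end{proof}

No elementary procedure exists, even without nested knowledge and with unary predicates only.

\begin{theorem}\label{thm:lower}
For $k\ge2$, satisfiability for the formulas of $\LL[\That]$ with unary predicates and no constants is not decidable in elementary time.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{corollary}
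Let $k\ge0$, and let $\Theta$ be a set of devices. Satisfiability for $\LL[\Theta]$ is decidable iff either $\Theta=\emptyset$, or $\Theta=\{\That\}$ and $k\ge2$. The same holds for finite satisfiability.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:undec} gives the negative cases. For $k\ge2$, the positive cases follow from Theorem~\ref{thm:dec} and Fact~\ref{fact:conservative}. For $\Theta=\emptyset$ the sight is irrelevant, since truth depends only on the situation and we may take $\Sigma$ to be a singleton.
\end{proof}

\section{Related approaches}\label{sec:related}

\subsection{Logics of Hide and Seek and product logics}

The closest negative results concern equality. Li, Ghosh, Liu and Tu \cite{LGLT} proved $\LHS$ undecidable with several relations. Chen and Li \cite{ChenLi} did so with one relation, and proved the equality-free fragment decidable. Hampson, Kikot and Kurucz \cite{HKK} showed that $\KK$ with a diagonal constant is undecidable, and is not recursively enumerable over finite product frames. So the undecidability of $\LL[\mathsf{Eq}]$ is not new in substance, and that of $\LL[\mathsf{Edge}]$ is a close variant. The case $\Theta=\emptyset$ is essentially contained in \cite{GS1,GS2}. Our contribution lies in the fragments with knowledge.

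Those undecidability proofs compare the two coordinates with each other, as does our Lemma~\ref{lem:contact}. Lemma~\ref{lem:inference} works differently. The players stay in disjoint parts of the graph, and the vertices being compared are alternative positions of Robber. We borrow the usual plan of extracting two commuting functions from a model, as in \cite{ChenLi}. Replacing propositional letters by attached paths of different lengths is also a familiar device; see Halpern \cite{Halpern}.

Our positive result rests on the theorems of Gabbay and Shehtman \cite{GS1,GS2}, and our complexity bound on that of G\"oller, Jung and Lohrey \cite{GJL}. Making copies of subtrees and permuting them is standard in quasimodel constructions for products \cite{GKWZ}. Lemma~\ref{lem:short} uses this idea to bound chains that alternate between both coordinates.

\subsection{Other perspectives}

Knowing a value is compatible with decidability in other settings, such as Baltag's logic of epistemic dependency \cite{Baltag}, one of the sources of $\ELCR$. Theorem~\ref{thm:undec} concerns its combination with the movements of two players.

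Under perfect recall, common knowledge leads to undecidable questions about a given finite system \cite{MS,BM}. These questions range over plays of unbounded length, which a formula of $\LC$ cannot do, so they are consistent with Theorem~\ref{thm:dec}. Finally, Li and Ghosh \cite{LG} have recently studied which levels of knowledge are needed to play Cops and Robbers with history-based and positional strategies. Our question is instead which statements about the players' knowledge hold on all graphs.

\section{Conclusion and future work}\label{sec:conclusion}

\noindent\emph{Summary.}\; The decidability of $\ELCR$ does not survive the removal of its size bound, even if the graphs stay finite and $K_xy$ is the only atom. Of the four devices, only knowing that can be kept, and exactly when the sight is at least $2$. In that case nested and common knowledge can be added, and the complexity is non-elementary with or without them.

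\medskip
\noindent\emph{Future work.}\; Our undecidability proofs use more than one order of moves. They do not cover the formulas in which $[x]$ and $[y]$ strictly alternate. Our decidability proof uses vertices that transmit sight but cannot be entered, so it does not cover undirected graphs. We leave both cases open. It would also be useful to have a natural calculus for $\LC$. By Theorem~\ref{thm:dec}, a single one would serve for all $k\ge2$.

\begin{thebibliography}{99}

\bibitem{Baltag} A. Baltag. To know is to know the value of a variable. In \emph{Advances in Modal Logic}, volume 11. College Publications, 2016.

\bibitem{BM} D. Berwanger and A. B. Mathew. Infinite games with finite knowledge gaps. arXiv:1411.5820.

\bibitem{BGG} E. B\"orger, E. Gr\"adel and Y. Gurevich. \emph{The Classical Decision Problem}. Springer, 1997.

\bibitem{ChenLi} Q. Chen and D. Li. Logic of the hide and seek game: characterization, axiomatization, decidability. arXiv:2305.16021.

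\bibitem{FHMV} R. Fagin, J. Y. Halpern, Y. Moses and M. Y. Vardi. \emph{Reasoning About Knowledge}. MIT Press, 1995.

\bibitem{GKWZ} D. M. Gabbay, A. Kurucz, F. Wolter and M. Zakharyaschev. \emph{Many-Dimensional Modal Logics: Theory and Applications}. Elsevier, 2003.

\bibitem{GS1} D. M. Gabbay and V. B. Shehtman. Products of modal logics, part 1. \emph{Logic Journal of the IGPL}, 6:73--146, 1998.

\bibitem{GS2} D. M. Gabbay and V. B. Shehtman. Products of modal logics, part 2: relativised quantifiers in classical logic. \emph{Logic Journal of the IGPL}, 8:165--210, 2000.

\bibitem{GJL} S. G\"oller, J. C. Jung and M. Lohrey. The complexity of decomposing modal and first-order theories. \emph{ACM Transactions on Computational Logic}, 16(1), 2015.

\bibitem{Halpern} J. Y. Halpern. The effect of bounding the number of primitive propositions and the depth of nesting on the complexity of modal logic. \emph{Artificial Intelligence}, 75:361--372, 1995.

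\bibitem{HKK} C. Hampson, S. Kikot and A. Kurucz. The decision problem of modal product logics with a diagonal, and faulty counter machines. \emph{Studia Logica}, 104, 2016. arXiv:1509.02060.

\bibitem{LG} D. Li and S. Ghosh. Cops only need factual knowledge to catch robbers. In \emph{Proceedings of KR 2026}, 2026.

\bibitem{LGL} D. Li, S. Ghosh and F. Liu. Reasoning under uncertainty in the game of Cops and Robbers. \emph{Synthese}, 206(2), article 101, 2025. arXiv:2508.00004.

\bibitem{LGLT} D. Li, S. Ghosh, F. Liu and Y. Tu. A simple logic of the hide and seek game. \emph{Studia Logica}, 111, 2023.

\bibitem{MS} R. van der Meyden and N. V. Shilov. Model checking knowledge and time in systems with perfect recall. In \emph{Proceedings of FSTTCS 1999}. Springer, 1999.

\end{thebibliography}

\appendix

\section{Proof for Lemma \ref{lem:unravel}}\label{app:unravel}

\begin{proof}
(1) Let $M,\sigma\models\varphi$. Apart from its root, $T_1$ consists of the pairs $(X,v_0\dots v_j)$, where $X$ is a $\sim_x$-class and $v_0\dots v_j$ is a walk with $j\le n$ that starts at Cop's position in $X$. The parent is obtained by deleting $v_j$ if $j>0$, and is the root if $j=0$. The \emph{position} of this node is $v_j$, and the root gets an arbitrary position. Define $T_2$ in the same way for Robber.

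Evaluate $\vis$ and $q_\alpha$ at a pair of nodes according to whether their positions form a visible situation and whether they satisfy $\alpha$. Make $\ini$ true just at the pairs $((X,u),(Y,v))$ of depths $(1,1)$ with $X\cap Y\ne\emptyset$. In that case $X\cap Y=\{(u,v)\}$. By seriality we have a board, and it is proper. Its $\tau$-plays correspond bijectively to the histories with schedule $\tau$, and we identify the two.

Call an index $i\ge1$ a \emph{sighting} of a history if $\sigma_i$ is visible. Histories related by $\approx_z$ have the same sightings. Two histories are $z$-linked iff they are related by $\approx_z$ and, if they have sightings, agree up to and including the last one. We show that this extra requirement does not affect truth.

For histories with the same schedule, put $h\mathrel Zg$ if $h=g$, or if they have the same last sighting $i$ and agree from index $i$ on. Such histories end in the same situation, and they remain related after a common move.

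(1.1) Let $h\mathrel Zg$ and $h\approx_zh'$. We find $g'$ that is $z$-linked to $g$ with $h'\mathrel Zg'$. If $h$ has no sighting, then $g=h$, and we take $g'=h'$. Otherwise $h$, $h'$ and $g$ have the same last sighting $i$ and the same situation there. Let $g'$ follow $g$ up to index $i$ and $h'$ afterwards. After $i$, neither $g$ nor $g'$ has a sighting, and both give $z$ the same positions as $h$. So $g'$ is as required.

(1.2) Let $h\mathrel Zg$, and let $g'$ be $z$-linked to $g$. If $g$ has no sighting, take $h'=g'$. Otherwise let $h'$ follow $h$ up to the last sighting and $g'$ afterwards. As in (1.1), $h\approx_zh'$ and $h'\mathrel Zg'$.

Thus $Z$ is a bisimulation between the two semantics. By induction, $Z$-related histories satisfy the same fitting subformulas of $\varphi$ in the respective semantics. For $C$, we apply (1.1) and (1.2) along a chain. In particular, $\varphi$ is true at the $\varepsilon$-play $\sigma$.

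\medskip
(2) Take a finite proper board on $T_1\times T_2$, with the trees disjoint. Let $G_j$ be $T_j$ without its root, with arrows from parents to children and loops at the leaves. Apply Fact~\ref{fact:sight} to the set of pairs in $G_1\times G_2$ at which $\vis$ holds, leaving out those of depths $(1,1)$. Since $k\ge2$, the players get no new moves. Interpret the constants of $\varphi$ by distinct new isolated vertices with loops.

Let $\Sigma$ be the set of $\varepsilon$-plays, and let $\sim_z$ relate those with the same position of $z$. No member of $\Sigma$ is visible, so the conditions on models are met.

For $P\ne R$, let $\bI(P)$ consist of the values taken by $\bar t$ at the pairs of $G_1\times G_2$ where $q_{P\bar t}$ is true, for all atoms $P\bar t$ of $\varphi$. The sets $G_1$ and $G_2$ and the values of the constants are disjoint. So such a tuple determines the atom it comes from and the values of the variables in that atom. By properness, each atom $\alpha$ of $\varphi$ agrees with $q_\alpha$ on $G_1\times G_2$.

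The histories with at most $n$ moves never use a loop. As a node determines its ancestors, they correspond bijectively to the plays. For $i\ge1$, the pair $(a_i,b_i)$ is visible iff $\vis$ holds at it. Two histories with the same schedule that agree at an index also agree at all earlier ones. Hence $\approx_z$ coincides with being $z$-linked. The two semantics therefore agree, and $\varphi$ is true in this finite model.
\end{proof}

\section{Proof for Theorem \ref{thm:lower}}\label{app:lower}

\begin{proof}
By Fact~\ref{fact:KK}, it suffices to reduce satisfiability in $\KK$ to our problem in polynomial time. Let $\chi$ be a formula of $\KK$ with variables $p_1,\dots,p_m$. Take unary predicates $A,A_1,\dots,A_m,F$, and let $\kappa:=K_xFy\lor K_x\neg Fy$. Let $(\cdot)^*$ commute with the Boolean connectives, and put
\[
p_i^*=\lr y(A_iy\land\kappa),\qquad(\Box_1\psi)^*=[x](Ax\to\psi^*),\qquad(\Box_2\psi)^*=[y](Ay\to\psi^*).
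\]
For each occurrence of a variable in $\chi$, list the boxes above it from the outside in, writing $x$ for $\Box_1$ and $y$ for $\Box_2$. Let $\delta$ be the conjunction of the formulas $[z_1]\dots[z_l]\lr y\neg\kappa$ for all these lists $z_1\dots z_l$. We show that $\chi$ is satisfiable iff $\delta\land\chi^*$ is.

(1) Let $M,\sigma\models\delta$. Take both frames to be $(\bD,\ \bR\cap(\bD\times\bI(A)))$. Make $p_i$ true at $(u,v)$ iff $v$ has a successor in $\bI(A_i)\cap\mathbb D^k(u)$. By $\delta$ and Fact~\ref{fact:test}, each occurrence of $p_i^*$ agrees with $p_i$ wherever it is evaluated. By induction on occurrences of subformulas, $M,\sigma\models\chi^*$ iff $\chi$ is true at $\sigma$ in this product.

(2) Conversely, let $\chi$ be true at $(u_0,v_0)$ in a product of disjoint frames $\mathfrak F_1$ and $\mathfrak F_2$. Obtain $G_1$ from $\mathfrak F_1$ by adding a vertex $d$ and arrows to $d$ from all vertices, including $d$. Obtain $G_2$ from $\mathfrak F_2$ by adding vertices $d_0$, $d_1$ and $t_{v,i}$, for $v\in\mathfrak F_2$ and $1\le i\le m$. Add the arrows $v\to t_{v,i}$, and arrows from all vertices of $G_2$ to both $d_0$ and $d_1$.

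Apply Fact~\ref{fact:sight} to $X=\{(u,t_{v,i})\mid p_i\text{ is true at }(u,v)\}$. Let $A$ hold on $\mathfrak F_1\cup\mathfrak F_2$, let $A_i$ hold at the vertices $t_{v,i}$, and let $F$ hold only at $d_1$. Put $\Sigma=\{(u_0,v_0)\}$. Robber always has the unseen successors $d_0$ and $d_1$, which disagree on $F$, so $\delta$ holds. The product defined in (1) contains the given product, with its valuation, as a generated submodel. Hence $\chi^*$ holds as well.
\end{proof}

\end{document}
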